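\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cc}[1]{\mathcal{#1}}
\newcommand{\T}{^\top}
\newcommand{\im}{\mathrm{i}}
\setlist[enumerate]{label=(\roman*)}

\begin{document}

\title{Harmonic model predictive control with prediction horizons below the controllability index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Harmonic model predictive control (HMPC) avoids the computation of a terminal set by forcing the last predicted state onto an artificial sinusoidal trajectory. Its stability is known for prediction horizons $N$ no shorter than the controllability index $\nu$. This paper determines how far the horizon can be reduced, for controllable linear systems with polyhedral constraints and frequencies in $(0,\pi)$. We replace the fixed constraint margin of the artificial reference by a barrier and allow $p\geq1$ harmonics. The resulting controller still solves a second order cone program. It is exponentially stable, with its whole feasibility region as domain of attraction, if and only if $N+2p\geq\nu$. For sampled plants whose continuous-time controllability index is at most $2p+1$, with frequencies and stage cost scaled by the sample time, $N=1$ gives a region of attraction and a convergence rate that do not vanish with the sample time. For the unmodified HMPC controller, we prove that $N\geq\nu-2$ is necessary and sufficient for the local exponential stability of a strictly admissible reference. For set-points, this extends to the whole feasibility region if the plant consists of decoupled single-input subsystems whose constrained variables vanish at steady state, as in the ball and plate benchmark. An example shows that it does not extend in general.
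\end{abstract}

\section{Introduction}

Model predictive control (MPC) computes the input of a constrained system by optimizing its predicted evolution over a finite horizon. Stability is commonly obtained from a terminal cost and an invariant terminal set \cite{Rawlings}. These ingredients allow very short horizons, but they must be designed offline and the set can be expensive to compute. A terminal equality constraint needs no such design. Its price is a lower bound on the horizon and a small domain of attraction.

MPC for tracking enlarges the domain of attraction by letting the optimizer choose the steady state to be reached \cite{Limon08,Ferramosca09}, or a periodic trajectory \cite{Limon16}. Krupa, Limon and Alamo \cite{Krupa22} took the artificial reference to be a constant plus a sinusoid. Their \emph{harmonic MPC} (HMPC) is intended for short horizons and leads to a second order cone program that can be solved efficiently \cite{Krupa23}. Their main result \cite[Theorem 3]{Krupa22} is that HMPC is asymptotically stable on its feasibility region if the horizon $N$ is at least the controllability index $\nu$.

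To our knowledge, this hypothesis has not been weakened since. It is assumed in the extension of HMPC to sinusoidal references \cite[Theorem 2]{Krupa25} and in the tutorial treatment of MPC for tracking \cite[Assumption 1]{Tutorial}. K\"ohler, M\"uller and Allg\"ower \cite{Kohler20} prove exponential stability with periodic artificial references, even for nonlinear systems, but with a terminal equality constraint they require controllability within the horizon. Artificial references with several frequencies are used in \cite{Han25}, together with a terminal set and a terminal cost, and in \cite{Brandle26}, with a terminal equality constraint and a horizon longer than the state dimension. A different way of obtaining small problems is to parameterize the whole prediction by decaying, shift-invariant basis functions \cite{Muehlebach19}.

The hypothesis $N\geq\nu$ is used to construct a dead-beat input that reaches a slightly better artificial reference. When $N<\nu$, the artificial reference can only be moved within a proper subspace at each sample time, and that construction is unavailable. However, the subspace rotates with the harmonic signal, so a direction that is blocked now can become available later. The closed loop then resembles a block coordinate descent method. Such methods converge linearly on smooth strongly convex functions \cite{Beck13}, but can stall at nonsmooth terms that couple the blocks \cite{Tseng01}. This suggests enforcing the constraints on the artificial reference through a smooth barrier. Barriers have been used in MPC for the constraints on the predicted trajectory \cite{Wills04,Feller17}, which we keep as ordinary inequalities.

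In this paper we present the resulting \emph{barrier based harmonic MPC} (BHMPC), with $p\geq1$ distinct frequencies in $(0,\pi)$. For controllable linear systems with polyhedral constraints, we prove the following.
\begin{enumerate}
\item BHMPC is exponentially stable and attracts its whole feasibility region if and only if $N+2p\geq\nu$ (Theorem \ref{th:main}). This holds for all positive definite weights and for set-points and harmonic references, admissible or not. The feasibility region contains that of HMPC, and the limit is at least as close to the reference.
\item For the unmodified controller of \cite{Krupa22,Krupa25}, a strictly admissible reference is locally exponentially stable if and only if $N\geq\nu-2$. For set-points and the rate-constrained systems of Definition \ref{def:rate}, this horizon suffices on the whole feasibility region (Theorem \ref{th:hmpc}). For general systems it does not (Example \ref{ex:stall}), so some modification is needed to obtain (i).
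\item Consider a sampled plant with continuous-time controllability index $\nu_c$, and scale the frequencies and the stage cost by the sample time $\tau$. If $2p+1\geq\nu_c$, then BHMPC with $N=1$ has a region of attraction and a rate per unit of time that are uniform as $\tau\to0$. If $2p+1<\nu_c$ and the constraint set is compact, a horizon of order at least $1/\tau$ is needed to keep a fixed ball feasible (Theorem \ref{th:sampling}). This lower bound applies to HMPC when $\nu_c\geq4$.
\end{enumerate}
The stability proof replaces the dead-beat construction by an estimate on the multipliers of the terminal constraint. We show that the multipliers at consecutive sample times approximately follow the adjoint system. Controllability can then be used along the closed loop, rather than within one prediction.

Section \ref{sec:problem} states the control problem and Section \ref{sec:hmpc} recalls HMPC. Section \ref{sec:bhmpc} introduces BHMPC and its feasibility and stability theorems. Section \ref{sec:comparison} compares the two controllers, Section \ref{sec:selection} discusses the number of harmonics, and Section \ref{sec:conclusions} concludes. The longer proofs are in the appendix.

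\subsubsection*{Notation}
We write $\Z_i^j\doteq\{i,\dots,j\}$, $\|x\|$ for the Euclidean norm and $\|x\|_Q^2\doteq x\T Qx$. Linear maps carry the induced norm, and $E^*$ is the adjoint of $E$. Inequalities between vectors are componentwise, $x_{(i)}$ is the $i$-th component of a state $x$, and $\im$ is the imaginary unit. The optimal value of an infeasible problem is $+\infty$.

\section{Problem formulation}\label{sec:problem}

The plant is the controllable system
\begin{equation}\label{eq:model}
x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\R^n,\quad u_k\in\R^m,
\end{equation}
subject to
\begin{equation}\label{eq:Z}
(x_k,u_k)\in\cc Z\doteq\{z\in\R^{n+m}:Gz\leq b\},
\end{equation}
where $G$ has rows $G_1,\dots,G_{n_g}$. The two-sided constraints of \cite{Krupa22} are of this form, and $\cc Z$ may be unbounded. We fix a margin $\epsilon\in\R^{n_g}$, $\epsilon>0$, and assume that some steady state $z$ of \eqref{eq:model} satisfies $Gz\leq b-\epsilon$. The objective is to steer the system to a given reference while respecting \eqref{eq:Z}, or to a nearby admissible trajectory if the reference cannot be followed.

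\begin{definition}[Controllability index]
Let $K_j\doteq[B,AB,\dots,A^{j-1}B]$ and let $\cc R_j$ be its range, with $K_0\doteq0$. The controllability index $\nu$ is the least $j$ with $\cc R_j=\R^n$.
\end{definition}

\section{Harmonic based MPC for tracking}\label{sec:hmpc}

We recall the controller of \cite{Krupa22,Krupa25} in a notation that allows several frequencies. Fix $p\geq1$ and $0<w_1<\dots<w_p<\pi$, and let $q\doteq2p+1$. A \emph{harmonic signal} is a sequence
\begin{equation}\label{eq:signal}
h(j)=(x_h(j),u_h(j))=h_e+\sum_{l=1}^p\big(h_{s,l}\sin(w_lj)+h_{c,l}\cos(w_lj)\big),\qquad j\in\Z,
\end{equation}
with parameters in $\R^{n+m}$. Let $(Sh)(j)\doteq h(j+1)$. The harmonic signals are exactly the solutions of the recursion $\chi(S)h=0$, where
\[
\chi(z)\doteq(z-1)\prod_{l=1}^p(z^2-2z\cos w_l+1).
\]
Each component is therefore determined by $q$ consecutive values, which can be chosen freely. We identify a signal with its parameters, and give the parameter space $\cc P$ the inner product associated with
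\[
\|h\|_T^2\doteq\|h_e\|_{T_0}^2+\sum_{l=1}^p\big(\|h_{s,l}\|_{T_l}^2+\|h_{c,l}\|_{T_l}^2\big),
\]
where $T_0,\dots,T_p$ are positive definite. The signals that satisfy \eqref{eq:model} form the subspace $\cc H\subset\cc P$ given by
\begin{equation}\label{eq:H}
[A-I,\;B]\,h_e=0,\qquad[A-e^{\im w_l}I,\;B]\,(h_{c,l}-\im h_{s,l})=0,\quad l\in\Z_1^p.
\end{equation}
For each constraint $i$, define the amplitudes and the slack
\[
a_{il}(h)\doteq\sqrt{(G_ih_{s,l})^2+(G_ih_{c,l})^2},\qquad s_i(h)\doteq b_i-G_ih_e-\sum_{l=1}^pa_{il}(h).
\]
By the Cauchy--Schwarz inequality, $Gh(j)\leq b-s(h)$ for all $j$. The shift $S$ rotates each pair $(h_{s,l},h_{c,l})$ by the angle $w_l$ \cite[Property 1]{Krupa22}. Hence it preserves $\cc H$, the norm, the amplitudes and the slacks.

The reference is any $r\in\cc P$, a set-point being a constant $r$. Let $N\geq1$ and $\Lambda\doteq\mathrm{diag}(Q,R)$, with $Q$ and $R$ positive definite. The HMPC problem is, for $p=1$,
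\begin{subequations}\label{eq:hmpc}
\begin{align}
\hat J(x;r)\doteq\min_{\bar x,\bar u,h}\;&\sum_{j=0}^{N-1}\|(\bar x_j,\bar u_j)-h(j)\|_\Lambda^2+\|h-r\|_T^2\\
\text{s.t. }&\bar x_0=x,\quad\bar x_{j+1}=A\bar x_j+B\bar u_j,\quad(\bar x_j,\bar u_j)\in\cc Z,\quad j\in\Z_0^{N-1},\label{eq:pred}\\
&\bar x_N=x_h(N),\quad h\in\cc H,\label{eq:term}\\
&s(h)\geq\epsilon.\label{eq:margin}
\end{align}
\end{subequations}
At time $k$ it is solved for $(x_k;S^kr)$, and $u_k=\bar u_0^*$ is applied. In \cite{Krupa22}, $T_0=\mathrm{diag}(T_e,S_e)$, the matrix $T_1=\mathrm{diag}(T_h,S_h)$ is diagonal, and the phase is measured from $j=N$, which makes no difference by shift invariance.

We denote the feasibility region of \eqref{eq:hmpc} by $\hat{\cc X}$, and the minimizer of $\|h-r\|_T$ over $\{h\in\cc H:s(h)\geq\epsilon\}$ by $\hat h^\circ$. The theorems of \cite{Krupa22,Krupa25} state that, for $N\geq\nu$, the trajectory $\hat h^\circ$ is stable and attracts all of $\hat{\cc X}$.

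\section{Barrier based harmonic MPC}\label{sec:bhmpc}

The proposed controller turns the margin into a decision variable $\mu\in\R^{n_g}$, places it under the square roots, and penalizes it as it approaches zero. The BHMPC problem is
\begin{subequations}\label{eq:bhmpc}
\begin{align}
J(x;r)\doteq\min_{\bar x,\bar u,h,\,\mu>0}\;&\sum_{j=0}^{N-1}\|(\bar x_j,\bar u_j)-h(j)\|_\Lambda^2+\|h-r\|_T^2+\sum_{i=1}^{n_g}\frac{(\mu_i-\epsilon_i)^2}{\mu_i}\\
\text{s.t. }&\eqref{eq:pred},\ \eqref{eq:term},\nonumber\\
&\sum_{l=1}^p\sqrt{a_{il}(h)^2+(\mu_i/p)^2}\leq b_i-G_ih_e,\quad i\in\Z_1^{n_g}.\label{eq:cone}
\end{align}
\end{subequations}
The control law is obtained from it as for HMPC. Each square root is represented by a second order cone and each quotient by a rotated one. This gives $n_g(p+1)$ cones, whatever the horizon and the frequencies.

Let $\cc C\doteq\{h\in\cc P:s(h)>0\}$, an open convex set. Property \ref{pr:barrier} in the appendix shows that \eqref{eq:cone} can be satisfied exactly when $h\in\cc C$. It also shows that minimizing over $\mu$ leaves a convex, differentiable, shift-invariant barrier $\Phi(h)\geq0$, which is zero if $s(h)\geq\epsilon$. Thus \eqref{eq:bhmpc} is problem \eqref{eq:hmpc} with \eqref{eq:margin} replaced by $h\in\cc C$ and with the offset cost
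\[
F(h)\doteq\|h-r\|_T^2+\Phi(h).
\]
In this form the cost is strongly convex and has compact sublevel sets, so there is a unique solution for every $x$ in the feasibility region $\cc X$.

\begin{definition}[Optimal artificial reference]
The optimal artificial reference $h^\circ=(x^\circ,u^\circ)$ of BHMPC is the unique minimizer of $F$ over $\cc H\cap\cc C$.
\end{definition}

The next lemma shows that the barrier does not worsen the tracking offset.

\begin{lemma}\label{lem:target}
We have $\|h^\circ-r\|_T\leq\|\hat h^\circ-r\|_T$. If $r\in\cc H$ and $s(r)\geq\epsilon$, then $h^\circ=r$. If $r$ is constant, then $h^\circ$ is a steady state that satisfies \eqref{eq:Z} strictly.
\end{lemma}
\begin{proof}
Since $\Phi\geq0$ and $\Phi(\hat h^\circ)=0$, we have $\|h^\circ-r\|_T^2\leq F(h^\circ)\leq F(\hat h^\circ)=\|\hat h^\circ-r\|_T^2$. This gives the first two claims. If $Sr=r$, then $F(Sh)=F(h)$ for all $h\in\cc C$, and uniqueness gives $Sh^\circ=h^\circ$.
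\end{proof}

In particular, the limit $\hat h^\circ$ of HMPC is recovered exactly by supplying it as the reference. Recursive feasibility follows from the shifted solution used in \cite{Krupa22}.

\begin{theorem}[Recursive feasibility of the BHMPC controller]\label{th:feas}
The set $\cc X$ does not depend on $r$, contains $\hat{\cc X}$, and does not shrink when frequencies are added. For any feasible solution of \eqref{eq:bhmpc}, $(x,\bar u_0)\in\cc Z$ and $Ax+B\bar u_0\in\cc X$.
\end{theorem}
\begin{proof}
A state is feasible when \eqref{eq:pred}, \eqref{eq:term} and $s(h)>0$ can be met. These conditions do not involve $r$, follow from those of \eqref{eq:hmpc}, and are unaffected by extra harmonics of zero amplitude. For the successor state, take the inputs $\bar u_1,\dots,\bar u_{N-1},u_h(N)$ and the signal $Sh\in\cc H\cap\cc C$. The only new predicted pair is $h(N)\in\cc Z$, and the terminal state is $x_h(N+1)=x_{Sh}(N)$.
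\end{proof}

We can now state the main result.

\begin{theorem}[Exact horizon for the stability of the BHMPC controller]\label{th:main}
Consider the controllable system \eqref{eq:model}, subject to \eqref{eq:Z}, in closed loop with BHMPC.
\begin{enumerate}
\item Let $N+2p\geq\nu$. For every $\gamma>0$ there are $c>0$ and $\rho\in(0,1)$ such that
\begin{equation}\label{eq:exp}
\|(x_k,u_k)-h^\circ(k)\|\leq c\rho^k\|x_0-x^\circ(0)\|,\qquad k\geq0,
\end{equation}
whenever $\|r\|_T\leq\gamma$ and $J(x_0;r)\leq\gamma$. Moreover, $J(\cdot\,;r)$ is bounded on a neighbourhood of $x^\circ(0)$. Hence, for every $r$, the trajectory $h^\circ$ is exponentially stable and attracts all of $\cc X$.
\item Let $N+2p<\nu$. For every $r$ there are states $x_0\in\cc X$, arbitrarily close to $x^\circ(0)$, for which $x_k-x^\circ(k)$ does not tend to zero. This remains true whichever feasible solution of \eqref{eq:bhmpc} is applied at each sample time.
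\end{enumerate}
\end{theorem}
\begin{proof}\renewcommand{\qedsymbol}{}
See Appendices \ref{app:stability} and \ref{app:necessity}.
\end{proof}

By the last sentence of (ii), no other choice of cost function can lower the threshold.

\section{Closed-loop comparison between the BHMPC and HMPC controllers}\label{sec:comparison}

In this section $p=1$ and $w\doteq w_1\in(0,\pi)$, unless stated otherwise.

\subsection{The HMPC controller below the controllability index}

The two controllers apply the same input whenever \eqref{eq:margin} is inactive at the solution of \eqref{eq:hmpc}. Theorem \ref{th:main} therefore has consequences for HMPC itself. They are strongest for the following systems, which include chains of integrators with bounds on velocities, accelerations and inputs.

\begin{definition}[Rate-constrained system]\label{def:rate}
System \eqref{eq:model}--\eqref{eq:Z} is rate-constrained if it is a product of decoupled single-input subsystems, each row of $G$ involves only one subsystem, $Gz=0$ for every steady state $z$, and $b>\epsilon$.
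\end{definition}

We call $r$ \emph{strictly admissible} if $r\in\cc H$ and $s(r)>\epsilon$. For such a reference, let
\[
\beta\doteq\inf\{\|h-r\|_T^2:h\in\cc H,\ s_i(h)\leq\epsilon_i\text{ for some }i\}\in(0,\infty].
\]

\begin{theorem}[Exact horizon for the HMPC controller]\label{th:hmpc}
Consider the controllable system \eqref{eq:model}, subject to \eqref{eq:Z}, in closed loop with the unmodified controller \eqref{eq:hmpc}.
\begin{enumerate}
\item Let $r$ be strictly admissible and $N\geq\nu-2$. For every $\gamma\in(0,\beta)$, the set $\{x_0:\hat J(x_0;r)\leq\gamma\}$ is a neighbourhood of $x_r(0)$, and \eqref{eq:exp} holds on it with $h^\circ=r$ for some $c>0$ and $\rho\in(0,1)$. If instead $N<\nu-2$, then $r$ is not locally attractive.
\item Let the system be rate-constrained, $T_1$ be diagonal, $r$ be any set-point and $N\geq\nu-2$. Then \eqref{eq:exp} holds, with $\hat h^\circ$ in place of $h^\circ$, on every sublevel set of $\hat J(\cdot\,;r)$, with $c$ and $\rho$ depending on the set. The steady state $\hat h^\circ$ is exponentially stable and attracts all of $\hat{\cc X}$.
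\end{enumerate}
\end{theorem}
\begin{proof}\renewcommand{\qedsymbol}{}
See Appendix \ref{app:hmpc}.
\end{proof}

Claim (ii) fails for general plants, even for a first order lag with a delay.

\begin{example}\label{ex:stall}\normalfont
Let $n=\nu\geq2$ and
\[
x^+_{(i)}=x_{(i+1)},\quad i<n,\qquad x^+_{(n)}=\tfrac12(x_{(n)}+u),\qquad|u|\leq1,
\]
with margin $\epsilon_0\in(0,1)$ on both bounds. Take $N<\nu$ and the steady state $x=(1-\epsilon_0)(1,\dots,1)\in\hat{\cc X}$. In a feasible solution of \eqref{eq:hmpc}, let the first component of $x_h$ have mean $y$ and amplitude $a$. Then $u_h$ has mean $y$ and amplitude $|2e^{\im w}-1|\,a$. The first component of $\bar x_N$ equals $1-\epsilon_0$ for all inputs, so \eqref{eq:margin} and \eqref{eq:term} give
\[
y+\sqrt{5-4\cos w}\;a\leq1-\epsilon_0\leq y+a.
\]
Hence $a=0$, $y=1-\epsilon_0$ and $\bar x_N=x$. Since $K_N$ has full column rank, all the inputs equal $1-\epsilon_0$. HMPC therefore stays at $x$ forever, for every reference and all weights. BHMPC with the same frequency converges from $x$ as soon as $N\geq\nu-2$.
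\end{example}

\subsection{Ball and plate system}

The linearized ball and plate model of \cite[\S V]{Krupa22} consists of two decoupled, sampled chains of four integrators, so $\nu=4$. Its constraints bound the velocity of the ball, the angle of the plate and the input on each axis. All of these vanish at steady state, so the system is rate-constrained. The theorem of \cite{Krupa22} covers $N\geq4$. Theorem \ref{th:hmpc} shows that the same controller, with the same weights and frequency, is exponentially stable on its whole feasibility region for $N=2$ and $N=3$, and is not asymptotically stable for $N=1$. By Theorem \ref{th:main}, BHMPC with two harmonics is exponentially stable for $N=1$.

\section{Selection of the number of harmonics}\label{sec:selection}

By Theorem \ref{th:main}, each harmonic replaces exactly two prediction steps, and $N=1$ is stabilizing if and only if $2p+1\geq\nu$. A harmonic also has as many free parameters as two inputs, so the exchange does not by itself make the problem smaller. Its benefit appears under fast sampling, because two steps then cover very little time while a harmonic keeps its physical period.

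Let \eqref{eq:model} be the zero order hold discretization, with sample time $\tau$, of a controllable plant $\dot x=A_cx+B_cu$:
\[
A=e^{A_c\tau},\qquad B=\int_0^\tau e^{A_ct}\,dt\;B_c.
\]
Let $\nu_c$ be the controllability index of $(A_c,B_c)$, and assume that some equilibrium $z$ satisfies $Gz\leq b-\epsilon$. We fix $\cc Z$, $\epsilon$, the matrices $T_l$ and physical frequencies $0<\omega_1<\dots<\omega_p$. We use $w_l=\tau\omega_l$ and the stage weight $\tau\Lambda$. Note that $\cc P$, $\cc C$ and $\Phi$ do not depend on the frequencies. Let $\cc H_0\subset\cc P$ consist of the parameters for which \eqref{eq:signal}, with $\omega_lt$ in place of $w_lj$, solves the differential equation, and let
\[
\cc X_0\doteq\{x_h(0):h\in\cc H_0\cap\cc C\}.
\]
This convex set does not depend on $\tau$, and it contains the state of every equilibrium $z$ with $Gz<b$.

\begin{theorem}[Small sample times]\label{th:sampling}
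In the above setting, the following claims hold for BHMPC.
\begin{enumerate}
\item Let $2p+1\geq\nu_c$. Then $\cc X_0$ is open. For every $N\geq1$, compact $\cc K\subset\cc X_0$ and $\gamma>0$, there are $\tau_0,c,\alpha>0$ such that, for all $\tau\in(0,\tau_0]$, we have $\cc K\subset\cc X$ and
\[
\|x_k-x^\circ(k)\|\leq c\,e^{-\alpha k\tau}\|x_0-x^\circ(0)\|,\qquad k\geq0,\quad x_0\in\cc K,\quad\|r\|_T\leq\gamma.
\]
\item Let $2p+1<\nu_c$ and let $\cc Z$ be compact. There are a proper subspace $\cc V\subset\R^n$ and $\tau_0,c>0$ such that $\mathrm{dist}(x,\cc V)\leq cN\tau$ for all $N\geq1$, $\tau\in(0,\tau_0]$ and $x\in\cc X$.
\end{enumerate}
\end{theorem}
\begin{proof}\renewcommand{\qedsymbol}{}
See Appendix \ref{app:sampling}.
\end{proof}

\begin{remark}
In case (ii), a ball of radius $\varrho$ can be feasible only if $N\geq\varrho/(c\tau)$. Since $\hat{\cc X}\subset\cc X$, this also holds for HMPC. Consider the ball and plate system, for which $\nu_c=4$, with bounds added on the position and the angular velocity so that $\cc Z$ is compact. To retain a fixed region of attraction, HMPC needs a horizon of order at least $1/\tau$, whereas BHMPC needs two harmonics and $N=1$.
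\end{remark}

\section{Conclusions}\label{sec:conclusions}

A terminal equality constraint does not require the plant to be controllable within the prediction horizon. With $p$ harmonics and a barrier on the artificial reference, the exact requirement is $N+2p\geq\nu$. For the original HMPC controller, the threshold $\nu-2$ is exact near strictly admissible references, and on the whole feasibility region for set-points of rate-constrained systems. With enough harmonics, a problem of fixed size keeps its region of attraction and its convergence rate under fast sampling. These results concern the nominal closed loop. The constants depend on the margin and on the level of the initial cost, and we have not optimized them or evaluated the controller numerically.

\appendices

\section{Collection of properties}

\begin{property}\label{pr:barrier}
Some $\mu>0$ satisfies \eqref{eq:cone} if and only if $h\in\cc C$. The minimum $\Phi(h)$ of $\sum_i(\mu_i-\epsilon_i)^2/\mu_i$ over such $\mu$ is convex and shift-invariant, and has a locally Lipschitz gradient on $\cc C$. It vanishes if $s(h)\geq\epsilon$, and its sublevel sets are closed in $\cc P$.
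\end{property}
\begin{proof}
Let $\psi_i(h,t)\doteq\sum_l\sqrt{a_{il}(h)^2+(t/p)^2}+G_ih_e-b_i$. This function is jointly convex, and shift-invariant in $h$. For $t>0$ it is smooth, satisfies $\partial_t\psi_i>0$, and is unbounded in $t$. Moreover, $\psi_i(h,0)=-s_i(h)$ and $\psi_i(h,t)\leq t-s_i(h)$ for $t\geq0$. Hence feasible values $\mu_i>0$ exist exactly when $s_i(h)>0$, and they form an interval $(0,\bar\mu_i(h)]$ with $\bar\mu_i(h)\geq s_i(h)$. The function $\bar\mu_i$ is smooth by the implicit function theorem, and concave because $\psi_i$ is convex.

The function $(t-\epsilon_i)^2/t$ decreases to zero on $(0,\epsilon_i]$, so
\[
\Phi(h)=\sum_i\varphi_i(\bar\mu_i(h)),\qquad\varphi_i(t)\doteq\frac{\max\{\epsilon_i-t,0\}^2}{t}.
\]
The derivative $\varphi_i'(t)=\min\{1-\epsilon_i^2/t^2,0\}$ is nonpositive, nondecreasing and locally Lipschitz. This proves all the claims but the last. Since $\varphi_i(t)\to\infty$ as $t\to0$, for each $\gamma$ there is $t_\gamma>0$ such that $\{\Phi\leq\gamma\}$ lies in $\{h:\psi_i(h,t_\gamma)\leq0\text{ for all }i\}$. The latter set is closed in $\cc P$ and contained in $\cc C$, where $\Phi$ is continuous.
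\end{proof}

From now on, $Eh\doteq x_h(0)$. As a map on $\cc P$, it does not depend on the frequencies.

\begin{property}\label{pr:range}
For $j\geq0$, $E\cc H+\cc R_j=\R^n$ if and only if $j+q\geq\nu$. Likewise, $E\cc H_0=\R^n$ if and only if $q\geq\nu_c$.
\end{property}
\begin{proof}
Write $\chi(z)-\chi(t)=(z-t)\sum_{i=0}^{q-1}\chi_i(t)z^i$, where $\chi_i$ is monic of degree $q-1-i$. Let $u(\cdot)$ be harmonic and let $x(\cdot)$ solve $Sx=Ax+Bu$ for nonnegative times. Then
\[
y\doteq\chi(S)x=\chi(A)x+\sum_{i=0}^{q-1}\chi_i(A)B\,S^iu
\]
satisfies $Sy=Ay+B\chi(S)u=Ay$. Thus $x(\cdot)$ is harmonic if and only if $y(0)=0$. The values $(S^iu)(0)$, $i<q$, are free, and the $\chi_i$ span the polynomials of degree below $q$. Therefore
\[
E\cc H=\{x:\chi(A)x\in\cc R_q\}.
\]
Polynomial division by $\chi$ gives $\cc R_{j+q}=\cc R_q+\chi(A)\cc R_j$, and so
\[
E\cc H+\cc R_j=\{x:\chi(A)x\in\cc R_{j+q}\}.
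\]
This is $\R^n$ if $j+q\geq\nu$. Conversely, if it is $\R^n$, then $\cc R_{j+q}$ contains $\cc R_q+\chi(A)\cc R_\nu=\cc R_{\nu+q}=\R^n$.

In continuous time the same argument applies with $d/dt$ in place of $S$, the pair $(A_c,B_c)$, and $\chi(z)=z\prod_l(z^2+\omega_l^2)$.
\end{proof}

\begin{property}\label{pr:steady}
If $f\neq0$ is orthogonal to $\cc R_{\nu-1}$, then $f\T x_a\neq0$ for some steady state $(x_a,u_a)$ of \eqref{eq:model}.
\end{property}
\begin{proof}
Otherwise $[f\T,\,0]=y\T[A-I,\,B]$ for some $y$. Then $y\T B=0$ and $y\T(A-I)A^jB=f\T A^jB=0$ for $0\leq j\leq\nu-2$. By induction $y\T K_\nu=0$, so $y=0$ and $f=0$.
\end{proof}

\section{Proof of the exponential stability of the BHMPC controller}\label{app:stability}

To prove Theorems \ref{th:main} and \ref{th:sampling} together, we use the stage weight $\tau\Lambda$ with $\tau\in(0,1]$. Theorem \ref{th:main} corresponds to $\tau=1$.

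Consider a closed-loop trajectory. Let $(\bar x^*,\bar u^*,h^*)$ be the solution at time $k$ and $J_k$ its cost. We express the artificial reference in absolute time as $\theta_k\doteq S^{-k}h^*$, and define the predicted errors
\[
e_j^k=(\xi_j^k,v_j^k)\doteq(\bar x_j^*,\bar u_j^*)-\theta_k(k+j),\quad j\in\Z_0^{N-1},\qquad e_N^k\doteq0,\qquad d_k^2\doteq\sum_{j=0}^{N-1}\|e_j^k\|^2.
\]
They satisfy $\xi_{j+1}^k=A\xi_j^k+Bv_j^k$ for $j\in\Z_0^{N-1}$. By shift invariance,
\begin{equation}\label{eq:Jk}
J_k=\tau\sum_{j=0}^{N-1}\|e_j^k\|_\Lambda^2+F(\theta_k).
\end{equation}
The same notation applies to HMPC, for which $\Phi(\theta_k)=0$.

\begin{lemma}\label{lem:decrease}
For both controllers,
\[
\|\theta_{k+1}-\theta_k\|_T^2\leq J_k-J_{k+1},\qquad\tau\lambda_{\min}(\Lambda)\,d_k^2\leq N^2(J_k-J_{k+N}).
\]
\end{lemma}
\begin{proof}
The shifted solution from the proof of Theorem \ref{th:feas} is feasible at time $k+1$ for either controller. It has artificial reference $\theta_k$, errors $e_{j+1}^k$ and cost $J_k-\tau\|e_0^k\|_\Lambda^2$. In the variables $(e,\theta)$, the feasible set is convex and the cost is the quadratic form $\tau\sum_j\|e_j\|_\Lambda^2+\|\theta\|_T^2$ plus a convex function. The cost of a feasible point therefore exceeds the minimum by at least this form, evaluated at the difference between the point and the minimizer. Thus
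\begin{equation}\label{eq:decrease}
J_k-J_{k+1}\geq\tau\|e_0^k\|_\Lambda^2+\tau\sum_{j=0}^{N-1}\|e_j^{k+1}-e_{j+1}^k\|_\Lambda^2+\|\theta_{k+1}-\theta_k\|_T^2,
\end{equation}
which gives the first claim. Next, for $j\leq N-1$,
\[
e_j^k=e_0^{k+j}+\sum_{i=0}^{j-1}\big(e_{j-i}^{k+i}-e_{j-i-1}^{k+i+1}\big).
\]
The $j+1$ terms on the right appear in \eqref{eq:decrease} at the distinct times $k,\dots,k+j$. The Cauchy--Schwarz inequality gives $\tau\|e_j^k\|_\Lambda^2\leq N(J_k-J_{k+N})$, and we sum over $j$.
\end{proof}

In the next lemma, $E$ is restricted to $\cc H$, and $E^*$ is the adjoint of this restriction.

\begin{lemma}\label{lem:uniform}
Fix $n,m,N,p,G,b,\epsilon,\Lambda,T_0,\dots,T_p$, and numbers $\gamma>0$ and $\Gamma\geq1$. There are $c,\alpha,\eta_0>0$, depending only on these data, with the following property. Suppose that $(A,B)$, the frequencies, $\tau\in(0,1]$ and an integer $L\geq1$ satisfy:
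\begin{enumerate}[label=(H\arabic*),leftmargin=3.5em]
\item $\|B\|\leq\Gamma\tau$, $\tau L\leq\Gamma$, and $\|A^j\|\leq\Gamma$ for $j\in\Z_0^L$.
\item $\sum_{j=0}^L\|B\T(A\T)^j\lambda\|^2\geq\tau\|\lambda\|^2/\Gamma$ for all $\lambda\in\R^n$.
\item The nonzero singular values of $E$ are at least $1/\Gamma$, and $\|E^*\lambda\|_T+\|K_{N-1}\T\lambda\|\geq\|\lambda\|/\Gamma$ for all $\lambda\in\R^n$.
\item Every solution of $\xi_{j+1}=A\xi_j+Bv_j$ with $\xi_N=0$ satisfies $\|\xi_0\|^2\leq\Gamma^2\tau^2\sum_{j=0}^{N-1}\|(\xi_j,v_j)\|^2$.
\end{enumerate}
Let $\|r\|_T\leq\gamma$ and $J(x_0;r)\leq\gamma$, and put $W_k\doteq J_k-F(h^\circ)$ along the BHMPC closed loop. Then
\begin{subequations}
\begin{align}
J(x;r)-F(h^\circ)&\leq c\|x-x^\circ(0)\|^2\quad\text{if }\|x-x^\circ(0)\|\leq\eta_0,\label{eq:upper}\\
\|x_k-x^\circ(k)\|^2+\tau\|u_k-u^\circ(k)\|^2&\leq cW_k,\label{eq:lower}\\
W_k&\leq c\,e^{-\alpha\tau k}W_0.\label{eq:decay}
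\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
We write $O(t)$ for a quantity whose norm is at most $t$ times a constant that depends only on the fixed data. Let $E_j\doteq ES^j$, so that $E_jh=x_h(j)$. As $S$ is orthogonal on $\cc H$, (H3) holds for each $E_j$, and the maps $h\mapsto h(j)$ are $O(1)$.

The set $\Omega\doteq\{h\in\cc C:\|h\|_T\leq\gamma+\sqrt\gamma,\ \Phi(h)\leq\gamma\}$ depends only on the fixed data. By Property \ref{pr:barrier}, it is compact, convex and shift-invariant. It contains $h^\circ$ and all the $\theta_k$, since $F(h^\circ)\leq F(\theta_k)\leq J_k\leq\gamma$. Choose $\eta>0$ such that the closed $\eta$-neighbourhood $\Omega'$ of $\Omega$ lies in $\cc C$ and
\begin{equation}\label{eq:inactive}
G(h(j)+e)<b\qquad\text{for all }h\in\Omega,\ j\in\Z,\ \|e\|\leq\eta.
\end{equation}
By shift invariance it suffices to ensure this for $j=0$, so $\eta$ depends only on the fixed data. On $\Omega'$, the gradient of $F$ is $O(1)$ and has Lipschitz constant $O(1)$. Let $g_k\in\cc H$ be the gradient at $\theta_k$ of the restriction of $F$ to $\cc H$. The gradient of this restriction vanishes at $h^\circ$, and strong convexity gives
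\begin{equation}\label{eq:PL}
\|\theta_k-h^\circ\|_T^2\leq F(\theta_k)-F(h^\circ)\leq\tfrac14\|g_k\|_T^2.
\end{equation}

\emph{Step 1: bounds on the cost.} By (H4), $x_k-x_{\theta_k}(k)=\xi_0^k=O(\tau d_k)$. Also, $u_k-u_{\theta_k}(k)=O(d_k)$. With \eqref{eq:Jk} and \eqref{eq:PL}, this gives \eqref{eq:lower}.

Now let $y\doteq x-x^\circ(0)$. By (H3), the map $(\delta,v)\mapsto E_N\delta-\sum_{j=0}^{N-1}A^{N-1-j}Bv_j$ has an adjoint that is bounded below, and hence a right inverse of norm $O(1)$. Choose $\delta\in\cc H$ and $v$, both $O(\|y\|)$, that are mapped to $A^Ny$. Starting from $x$, the inputs $u^\circ(j)+v_j$ and the signal $h^\circ+\delta$ satisfy \eqref{eq:term}, and the predicted pairs are $h^\circ(j)+O(\|y\|)$. If $\|y\|\leq\eta_0$ with $\eta_0$ small, then $h^\circ+\delta\in\Omega'$, and the solution is feasible by \eqref{eq:inactive}. Its cost is $F(h^\circ)+O(\|y\|^2)$, which proves \eqref{eq:upper}.

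\emph{Step 2: multipliers.} We claim that there are $\lambda_k\in\R^n$ with
\begin{equation}\label{eq:kkt}
g_k=E_{k+N}^*\lambda_k+O(\tau d_k),\qquad K_N\T\lambda_k=O(\tau d_k).
\end{equation}
Eliminate the predicted states from the problem at time $k$. The variables are then the inputs and $\theta\in\cc H$, and the terminal constraint is
\[
E_{k+N}\theta=A^Nx_k+\sum_{j=0}^{N-1}A^{N-1-j}B\bar u_j.
\]
At the solution, the gradient of the sum of stage costs is $O(\tau d_k)$.

If $d_k\leq\eta$, no inequality in \eqref{eq:pred} is active, by \eqref{eq:inactive}. Since $\cc C$ is open, \eqref{eq:kkt} follows from the Lagrange conditions for the terminal constraint.

If $d_k>\eta$, freeze the inputs at their optimal values and minimize over $\theta$ alone. The inequalities in \eqref{eq:pred} do not involve $\theta$, so the Lagrange condition gives the first relation in \eqref{eq:kkt}. By (H3), the multiplier of least norm is $O(1+\tau d_k)$, which is $O(d_k)$ because $d_k>\eta$. The second relation follows from $K_N=O(\tau)$.

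\emph{Step 3: the multipliers approximately follow the adjoint system.} Let
\[
\zeta_k\doteq A\T\lambda_{k+1}-\lambda_k,\qquad\delta_k\doteq\theta_{k+1}-\theta_k,\qquad D_k\doteq\tau(d_k+d_{k+1}).
\]
We show that $\zeta_k=O(D_k)$. For $h\in\cc H$, we have $E_{k+N+1}h=AE_{k+N}h+Bu_h(k+N)$. Using this and \eqref{eq:kkt} at times $k$ and $k+1$, which includes $B\T\lambda_{k+1}=O(D_k)$, we obtain
\begin{equation}\label{eq:zeta}
g_{k+1}-g_k=E_{k+N}^*\zeta_k+O(D_k),\qquad K_{N-1}\T\zeta_k=O(D_k).
\end{equation}
The Lipschitz bound gives $g_{k+1}-g_k=O(\|\delta_k\|_T)$. Hence, by (H3),
\begin{equation}\label{eq:zeta2}
\zeta_k=O(\|\delta_k\|_T+D_k).
\end{equation}
The state $x_{k+1}$ equals both $E_{k+1}\theta_k+\xi_1^k$ and $E_{k+1}\theta_{k+1}+\xi_0^{k+1}$. By (H1) and (H4),
\[
E_{k+1}\delta_k=A\xi_0^k+Bv_0^k-\xi_0^{k+1}=O(D_k).
\]
Since $\delta_k$ is a trajectory of \eqref{eq:model}, $E_{k+N}\delta_k=A^{N-1}E_{k+1}\delta_k+K_{N-1}\upsilon$ for some $\upsilon=O(\|\delta_k\|_T)$. Strong convexity, \eqref{eq:zeta} and \eqref{eq:zeta2} now give
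\begin{align*}
2\|\delta_k\|_T^2&\leq\langle g_{k+1}-g_k,\delta_k\rangle_T\\
&=\zeta_k\T A^{N-1}E_{k+1}\delta_k+\zeta_k\T K_{N-1}\upsilon+O(D_k\|\delta_k\|_T)\\
&=O\big(D_k\|\delta_k\|_T+D_k^2\big).
\end{align*}
Therefore $\delta_k=O(D_k)$, and \eqref{eq:zeta2} yields $\zeta_k=O(D_k)$.

\emph{Step 4: controllability along the closed loop.} Fix $k$ and let $\sigma^2\doteq\tau\sum_{i=k}^{k+L}d_i^2$. By the Cauchy--Schwarz inequality and (H1), $\sum_{i=k}^{k+L-1}D_i=O(\sigma)$. Thus, for $j\in\Z_0^L$,
\[
(A\T)^j\lambda_{k+L}-\lambda_{k+L-j}=\sum_{i=0}^{j-1}(A\T)^i\zeta_{k+L-j+i}=O(\sigma).
\]
Multiplying by $B\T$ and using \eqref{eq:kkt},
\[
B\T(A\T)^j\lambda_{k+L}=O\big(\tau(d_{k+L-j}+\sigma)\big).
\]
The squared norms of these $L+1$ vectors add up to $O(\tau\sigma^2)$, so (H2) gives $\lambda_{k+L}=O(\sigma)$. Then $g_{k+L}=O(\sigma)$ by \eqref{eq:kkt}, and $W_{k+L}=O(\sigma^2)$ by \eqref{eq:Jk} and \eqref{eq:PL}.

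Finally, sum the second inequality of Lemma \ref{lem:decrease} over the times $k,\dots,k+L$. Each one-step decrease is counted at most $N$ times, so $\sigma^2=O(W_k-W_{k+L+N})$. Since $W_k$ is nonincreasing, there is a constant $c_1>0$ such that
\[
W_{k+L+N}\leq W_{k+L}\leq c_1(W_k-W_{k+L+N}).
\]
Hence $W_k$ contracts by the factor $c_1/(1+c_1)$ every $L+N$ steps. As $\tau(L+N)\leq\Gamma+N$, this proves \eqref{eq:decay}.
\end{proof}

Since $W_0\leq\gamma$, inequality \eqref{eq:upper} implies $W_0\leq\max\{c,\gamma/\eta_0^2\}\|x_0-x^\circ(0)\|^2$. Under the hypotheses of Lemma \ref{lem:uniform}, we therefore have
\begin{equation}\label{eq:combined}
\|x_k-x^\circ(k)\|^2+\tau\|u_k-u^\circ(k)\|^2\leq c'e^{-\alpha\tau k}\|x_0-x^\circ(0)\|^2,
\end{equation}
where $c'$ depends only on the fixed data.

\begin{proof}[Proof of Theorem \ref{th:main}(i)]
Take $\tau=1$, $L=\nu$ and $\Gamma$ large. Conditions (H1) and (H4) are immediate, and (H2) follows from controllability. Since $N-1+q\geq\nu$, Property \ref{pr:range} gives $E\cc H+\cc R_{N-1}=\R^n$, which yields (H3). Now \eqref{eq:combined} gives \eqref{eq:exp}. The bound near $x^\circ(0)$ is \eqref{eq:upper}, applied with $x_0=x^\circ(0)$, for which $J(x_0;r)=F(h^\circ)$.
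\end{proof}

\section{Proof of the necessity of the horizon bound}\label{app:necessity}

\begin{proof}[Proof of Theorem \ref{th:main}(ii)]
Here $\nu-N\geq q$. Take $f\neq0$ orthogonal to $\cc R_{\nu-1}$. Every trajectory of \eqref{eq:model} satisfies
\begin{equation}\label{eq:delay}
f\T x_{k+j}=f\T A^jx_k,\qquad j\in\Z_0^{\nu-1}.
\end{equation}
Let $\theta_k$ be the artificial reference, in absolute time, of the feasible solution applied at time $k$, and let $y_k(\cdot)\doteq f\T x_{\theta_k}(\cdot)$. The prediction, continued by $\theta_k$, is a trajectory that passes through $x_{k+1}$ at time $k+1$, as does the closed loop. Applying \eqref{eq:delay} to both from time $k+1$ gives
\[
y_k(k+j)=f\T x_{k+j},\qquad j\in\Z_N^\nu.
\]
The harmonic signals $y_k$ and $y_{k+1}$ thus agree at the $\nu-N\geq q$ consecutive instants $k+N+1,\dots,k+\nu$, and so they are equal. Consequently, $f\T x_k=y_0(k)$ for all $k\geq N$.

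Take the steady state $(x_a,u_a)$ of Property \ref{pr:steady} and let $x_0\doteq x^\circ(0)+tx_a$ with $t\neq0$ small. Then $h^\circ+t(x_a,u_a)\in\cc H\cap\cc C$ is a trajectory starting at $x_0$, so $x_0\in\cc X$. By \eqref{eq:delay}, $y_0(j)=f\T x^\circ(j)+tf\T x_a$ for $j\in\Z_N^{\nu-1}$. These are again at least $q$ consecutive instants, so the equality holds for all $j$. Hence $f\T(x_k-x^\circ(k))=tf\T x_a\neq0$ for all $k\geq N$.
\end{proof}

\section{Proof of the stability of the HMPC controller}\label{app:hmpc}

We use the following observation. If the solution of \eqref{eq:hmpc} satisfies $s(h^*)>\epsilon$, then near it $\Phi$ vanishes and \eqref{eq:margin} is inactive. It is then a local solution of the BHMPC problem with $\mu$ eliminated, and by convexity the global one. The two controllers thus have the same input and the same optimal cost.

\begin{proof}[Proof of Theorem \ref{th:hmpc}(i)]
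By Lemma \ref{lem:target}, $h^\circ=r$ and $F(h^\circ)=0$. Let $N\geq\nu-2$ and $\hat J(x_0;r)\leq\gamma<\beta$. By Lemma \ref{lem:decrease}, $\|\theta_k-r\|_T^2\leq\gamma$, so $s(\theta_k)>\epsilon$ for all $k$. The two closed loops coincide, and Theorem \ref{th:main}(i) gives \eqref{eq:exp}.

For $x$ near $x_r(0)$, \eqref{eq:upper} gives $J(x;r)\leq\gamma$. The BHMPC solution then satisfies \eqref{eq:margin}, so
\begin{equation}\label{eq:hatupper}
\hat J(x;r)\leq J(x;r)\leq c\|x-x_r(0)\|^2.
\end{equation}
This shows that the sublevel set is a neighbourhood of $x_r(0)$.

If $N<\nu-2$, the argument of Appendix \ref{app:necessity} applies. Indeed, $s(r+t(x_a,u_a))>\epsilon$ for small $t$, and every solution of \eqref{eq:hmpc} is feasible for \eqref{eq:bhmpc} with $\mu=\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:hmpc}(ii)]
Replacing $r$ by its orthogonal projection onto $\cc H$ changes the cost by a constant. The projection commutes with $S$, so the new reference is a steady state. It satisfies $s(r)=b>\epsilon$, so $\hat h^\circ=r$ and claim (i) applies. If $\beta=\infty$ we are done. Otherwise, fix $\gamma>\beta/2$.

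It suffices to find $k_0$ such that $J_{k_0}\leq\beta/2$ whenever $J_0\leq\gamma$. Indeed, after time $k_0$ the closed loop is that of BHMPC, so \eqref{eq:decay} and monotonicity give $J_k\leq c_2e^{-\alpha k}J_0$ for some $c_2$. By \eqref{eq:Jk}, $\|(x_k,u_k)-r(k)\|^2$ is bounded by a multiple of $J_k$. By \eqref{eq:hatupper} and $J_0\leq\gamma$, $J_0$ is bounded by a multiple of $\|x_0-x_r(0)\|^2$. Together these give \eqref{eq:exp}.

Suppose that there is no such $k_0$. For every integer $M\geq1$, some trajectory then has $J_k\in(\beta/2,\gamma]$ for $k\leq M^2$, and its cost decreases by at most $\gamma/M$ over some window of $M$ steps. The closed loop is time-invariant, so we may restart it at that window. This gives trajectories, indexed by $M$, with
\[
\beta/2<J_M\leq J_0\leq\gamma,\qquad J_0-J_M\leq\gamma/M.
\]
Along a subsequence, $\theta_0$ converges to some $\bar h\in\cc H$ with $s(\bar h)\geq\epsilon$. By Lemma \ref{lem:decrease}, for each fixed $k$ and as $M\to\infty$,
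\begin{equation}\label{eq:limit}
d_k\to0,\qquad\theta_k\to\bar h,\qquad J_k\to\|\bar h-r\|_T^2.
\end{equation}

We claim that $\bar h$ is a steady state. Consider one subsystem, whose dimension $n'$ is its controllability index and hence at most $\nu$. By \eqref{eq:H} and the Hautus test, its harmonic trajectories are parameterized by $(y,Y)\in\R\times\mathbb C$, where $y$ describes the constant part and $Y$ the oscillation, and $S(y,Y)=(y,e^{\im w}Y)$. By Definition \ref{def:rate}, its constraints in \eqref{eq:margin} read $\kappa_i|Y|\leq b_i-\epsilon_i$ with $\kappa_i\geq0$. Since $T_1$ is diagonal, $Y$ enters the offset cost only through a term $\kappa|Y|^2$ with $\kappa>0$. Suppose that the oscillation $Y_0$ of $\bar h$ in this subsystem is not zero.

There is a harmonic trajectory $\delta=(y,Y)$ of this subsystem, extended by zero to the others, with $Y\neq0$ and $x_\delta(0)\in\cc R_N$. This is clear if $N\geq n'$. Otherwise, the inclusion imposes $n'-N\leq2$ linear conditions on three real parameters, so it has a nonzero solution. That solution has $Y\neq0$, because Property \ref{pr:steady}, applied to the subsystem, shows that none of its nonzero steady states has its state in $\cc R_{n'-1}\supset\cc R_N$.

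Changing the sign of $\delta$ if necessary, assume that the derivative of $\|\cdot-r\|_T^2$ at $\bar h$ along the constant part of $\delta$ is nonpositive. Steps of angle $w\in(0,\pi)$ cannot jump over an open half circle, so there is $k\geq0$ with
\[
\mathrm{Re}\big(\overline{Y_0}\,e^{-\im w(k+N)}Y\big)<0.
\]
Let $\delta'\doteq S^{-k-N}\delta$. The offset cost has a derivative $-a<0$ at $\bar h$ along $\delta'$. Moreover, for small $t>0$, the oscillation of $\bar h+t\delta'$ in this subsystem has modulus strictly below $|Y_0|$.

Since $x_{\delta'}(k+N)=x_\delta(0)\in\cc R_N$, we can replace $\theta_k$ by $\theta_k+t\delta'$ in the solution at time $k$ and restore the terminal constraint by a change of the inputs proportional to $t$. Fix $t$ small and let $M$ be large. Then \eqref{eq:margin} holds, because the modified oscillation has modulus below $|Y_0|$ and the other subsystems are unchanged. The inequalities in \eqref{eq:pred} hold because $d_k\to0$ and $\theta_k$ has margin $\epsilon$. As $M\to\infty$, the cost of this feasible solution tends to $\|\bar h-r\|_T^2-at+O(t^2)$. For small $t$ this is less than the limit of the optimal cost $J_k$ in \eqref{eq:limit}, which is impossible. The claim follows.

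Thus $s(\bar h)=b>\epsilon$. For each fixed $k$ and all large $M$, constraint \eqref{eq:margin} is inactive at times $0,\dots,k$, so the trajectory and its costs agree with those of BHMPC up to time $k$. By \eqref{eq:decay}, $\beta/2<J_k\leq c\,e^{-\alpha k}\gamma$. This is false for large $k$, so $k_0$ exists.
\end{proof}

\section{Proof of the results for small sample times}\label{app:sampling}

\begin{proof}[Proof of Theorem \ref{th:sampling}]
Write $\cc H_\tau$ for $\cc H$. Dividing \eqref{eq:H} by $\tau$ gives $\cc H_\tau=\ker M_\tau$, where the real-linear map $M_\tau:\cc P\to\R^n\times\mathbb C^{np}$ extends smoothly to $\tau=0$. The blocks of $M_0$ are $[A_c,\,B_c]$ and $[A_c-\im\omega_lI,\,B_c]$. Hence $\ker M_0=\cc H_0$, and $M_0$ is onto by the Hautus test. The orthogonal projector onto $\cc H_\tau$ therefore satisfies, for small $\tau$,
\begin{equation}\label{eq:proj}
\Pi_\tau=I-M_\tau^*(M_\tau M_\tau^*)^{-1}M_\tau=\Pi_0+O(\tau).
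\end{equation}

\emph{Claim (i).} By Property \ref{pr:range}, $E$ maps $\cc H_0$ onto $\R^n$, so $\cc X_0$ is open. By \eqref{eq:proj}, for small $\tau\geq0$ the restriction of $E$ to $\cc H_\tau$ is onto and has a right inverse $E_\tau^+$ of uniformly bounded norm. This gives (H3) with $\Gamma$ independent of $\tau$.

Take $L\doteq\lceil1/\tau\rceil$. Condition (H1) is clear, and (H4) follows from $\xi_0=-\sum_{j=0}^{N-1}A^{-j-1}Bv_j$. Condition (H2) holds for small $\tau$ because
\[
\frac1\tau\sum_{j=0}^LA^jBB\T(A\T)^j\;\longrightarrow\;\int_0^1e^{A_ct}B_cB_c\T e^{A_c\T t}\,dt,
\]
and the limit is positive definite.

It remains to bound the initial cost. Each $x\in\cc K$ equals $Eh$ for some $h\in\cc H_0\cap\cc C$, and $h+E_0^+(x'-x)\in\cc C$ for all $x'$ in a small closed ball around $x$. A finite cover gives a compact set $\cc K'\subset\cc H_0\cap\cc C$ with $\cc K\subset E\cc K'$. For $h\in\cc K'$, let
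\[
h_\tau\doteq\Pi_\tau h+E_\tau^+E(h-\Pi_\tau h)\in\cc H_\tau.
\]
Then $Eh_\tau=Eh$ and $h_\tau=h+O(\tau)$, uniformly on $\cc K'$. For small $\tau$, all these signals lie in a fixed compact subset of $\cc C$. Following $h_\tau$ exactly is feasible from $Eh$ and costs $F(h_\tau)$. So $\cc K\subset\cc X$, and $J(x_0;r)$ is bounded uniformly over $x_0\in\cc K$, $\|r\|_T\leq\gamma$ and small $\tau$. After enlarging $\gamma$ to exceed this bound, the claim follows from \eqref{eq:combined}.

\emph{Claim (ii).} By Property \ref{pr:range}, $\cc V\doteq E\cc H_0$ is a proper subspace. If $h\in\cc C$, then $h_e$, $h_e+h_{s,l}$ and $h_e+h_{c,l}$ belong to $\cc Z$, so $\cc C$ is bounded. In any feasible solution, $\bar x_N=Eh'$ with $h'\doteq S^Nh\in\cc H_\tau\cap\cc C$. By \eqref{eq:proj},
\[
\mathrm{dist}(\bar x_N,\cc V)\leq\|E(\Pi_\tau-\Pi_0)h'\|=O(\tau).
\]
Since $\cc Z$ is compact, $\bar x_{j+1}-\bar x_j=(A-I)\bar x_j+B\bar u_j=O(\tau)$ for $j\in\Z_0^{N-1}$. None of these constants depends on $N$, so $\mathrm{dist}(x,\cc V)\leq cN\tau$.
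\end{proof}

\begin{thebibliography}{99}
\bibitem{Rawlings} J. B. Rawlings, D. Q. Mayne, and M. M. Diehl, \emph{Model Predictive Control: Theory, Computation, and Design}, 2nd ed. Nob Hill Publishing, 2017.
\bibitem{Limon08} D. Limon, I. Alvarado, T. Alamo, and E. F. Camacho, ``MPC for tracking piecewise constant references for constrained linear systems,'' \emph{Automatica}, vol. 44, no. 9, 2008.
\bibitem{Ferramosca09} A. Ferramosca, D. Limon, I. Alvarado, T. Alamo, and E. F. Camacho, ``MPC for tracking with optimal closed-loop performance,'' \emph{Automatica}, vol. 45, no. 8, 2009.
\bibitem{Limon16} D. Limon, M. Pereira, D. Mu\~noz de la Pe\~na, T. Alamo, C. N. Jones, and M. N. Zeilinger, ``MPC for tracking periodic references,'' \emph{IEEE Trans. Autom. Control}, vol. 61, no. 4, 2016.
\bibitem{Krupa22} P. Krupa, D. Limon, and T. Alamo, ``Harmonic based model predictive control for set-point tracking,'' \emph{IEEE Trans. Autom. Control}, doi:10.1109/TAC.2020.3047579. arXiv:2004.07810.
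\bibitem{Krupa23} P. Krupa, D. Limon, A. Bemporad, and T. Alamo, ``Efficiently solving the harmonic model predictive control formulation,'' arXiv:2202.06629, 2022.
\bibitem{Krupa25} P. Krupa, D. Limon, A. Bemporad, and T. Alamo, ``Harmonic model predictive control for tracking sinusoidal references and its application to trajectory tracking,'' \emph{IEEE Trans. Autom. Control}, vol. 70, no. 8, 2025. arXiv:2310.16723.
\bibitem{Tutorial} P. Krupa, J. K\"ohler, A. Ferramosca, I. Alvarado, M. N. Zeilinger, T. Alamo, and D. Limon, ``Model predictive control for tracking using artificial references: Fundamentals, recent results and practical implementation,'' arXiv:2406.06157, 2024.
\bibitem{Kohler20} J. K\"ohler, M. A. M\"uller, and F. Allg\"ower, ``A nonlinear tracking model predictive control scheme for dynamic target signals,'' \emph{Automatica}, vol. 118, 2020. arXiv:1911.03304.
\bibitem{Han25} S. Han, B. Hou, Y. Zhang, X. Shi, and X. Zhao, ``Model predictive control for tracking bounded references with arbitrary dynamics,'' arXiv:2503.20490, 2025.
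\bibitem{Brandle26} F. Br\"andle and F. Allg\"ower, ``Robust IMMPC: An offset-free MPC for rejecting unknown disturbances,'' arXiv:2604.00564, 2026.
\bibitem{Muehlebach19} M. Muehlebach and R. D'Andrea, ``A method for reducing the complexity of model predictive control in robotics applications,'' arXiv:1903.07648, 2019.
\bibitem{Beck13} A. Beck and L. Tetruashvili, ``On the convergence of block coordinate descent type methods,'' \emph{SIAM J. Optim.}, vol. 23, no. 4, 2013.
\bibitem{Tseng01} P. Tseng, ``Convergence of a block coordinate descent method for nondifferentiable minimization,'' \emph{J. Optim. Theory Appl.}, vol. 109, no. 3, 2001.
\bibitem{Wills04} A. G. Wills and W. P. Heath, ``Barrier function based model predictive control,'' \emph{Automatica}, vol. 40, no. 8, 2004.
\bibitem{Feller17} C. Feller and C. Ebenbauer, ``Relaxed logarithmic barrier function based model predictive control of linear systems,'' arXiv:1503.03314, 2015.
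\end{thebibliography}

\end{document}
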